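# A Sharp Hardness Threshold for Time-Optimal Control of Coupled Double Integrators with a Terminal Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pachter and Weintraub synthesized time-optimal feedback laws for a double integrator with a circular or a square tolerance set in place of a point target. In this paper we determine how far an efficient synthesis can be extended to the fully actuated plant $\ddot q=Bu$, $|u_i|\le1$, with arbitrarily many axes. For a point target the minimum time is available in closed form. For a ball or a cube, fix a bound $\rho$ on the ratio of the tolerance to the control authority, and let $J$ be the largest jump of the Value Function in the one-axis problem with ratio $\rho$. For every fixed $\varepsilon>0$, a control that reaches the target at most $J+\varepsilon$ later than optimal can be computed in polynomial time. Guaranteeing $J-\varepsilon\ge0$ is NP-hard. For the cube, $J=2\rho$, so the problem is hard at every positive tolerance. For the ball, $J$ is explicit and vanishes exactly when $\rho\le1$, which is the condition for the Non-Usable Part of the terminal manifold to be empty. When $J>0$, the Value Function can also have exponentially many jumps of nearly maximal size along one line. The hardness results require the tolerance to be met exactly and use ill-conditioned matrices $B$.

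## 1 Introduction

In this paper the computational cost of a terminal tolerance is examined. Pachter and Weintraub [1] revisit Pontryagin's double integrator [2] and replace the origin by a circle or a square. Following Isaacs [3], they identify the Usable Part (UP) of the terminal manifold, integrate backward from it, and obtain a global state feedback law. They argue that a tolerance is both realistic and mathematically convenient. They also find a feature that the point target hides. Some trajectories touch the target at the edge of its Non-Usable Part (NUP), and the Value Function jumps across these "touch-and-go" trajectories.

We ask what becomes of this program when several double integrators share one tolerance set. With full actuation, the point-target problem splits into copies of Pontryagin's example. We show that the problem with a tolerance is NP-hard as soon as a NUP is permitted. Moreover, the jump in the planar example of [1] is exactly the loss that a polynomial-time algorithm must accept, unless P = NP.

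The one-axis point-target formula is reviewed in [4]. LaValle, Sakcak and LaValle [5] steer $N$ independent double integrators between arbitrary states in $O(N\log N)$ time, allowing for a gap in the arrival times of each axis. Leomanni, Costante and Ferrante [6] treat integrator chains by convex programming and bisection on the final time, under conditions that make the problem quasiconvex. Convergent methods for linear minimum-time problems are studied in [7, 8], and the relation between ball-target and point-target controls in [9]. Our algorithm combines the familiar ingredients of convex programming and a search over the final time. Its new feature is the sharp guarantee.

Complexity results in control are surveyed in [10]. For general continuous-time linear systems, NP-hardness of a nonnegativity problem is proved in [11], and decidability of reachability with bounded controls is studied in [12]. The dynamics considered here, by contrast, are nilpotent of order two, and reaching the origin is easy. The combinatorial part of our reduction is adapted from Matsui [13] and from Pardalos and Vavasis [14], who showed that one concave square makes optimization over a polytope NP-hard. Our contribution is to produce that square from double integrator dynamics, and to convert a minute difference in feasibility into the full jump $J$. We know of no earlier hardness result or sharp approximation threshold for this problem.

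Section 2 poses the problem, states the results, and reduces them to two propositions. These are proved for the ball in Section 3 and for the cube in Section 4. Conclusions follow in Section 5.

## 2 Control Problem

The state is $x=(q,v)\in\mathbb R^{2N}$ and the dynamics are

$$\dot q=v,\qquad \dot v=Bu,\qquad \|u\|_\infty\le1, \tag{1}$$

where $B$ is an invertible $N\times N$ matrix. The target is $K=\{x:\|x\|_p\le l\}$, a ball for $p=2$ and a cube for $p=\infty$. The *control authority* $\alpha$ is the largest number such that every acceleration $a$ with $\|a\|_p\le\alpha$ is available, that is, $\alpha=1/\|B^{-1}\|_{p\to\infty}$. For $N=1$ these are the problems of [1]. We write $|\cdot|$ for the Euclidean norm.

Fix a rational $\rho>0$ and consider the problems with $l/\alpha\le\rho$. Multiplying $q$, $v$ and $B$ by $\rho/l$, we may assume throughout that

$$l=\rho,\qquad \alpha\ge1 .$$

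An *instance* consists of such a matrix $B$ and an initial state $x$, both rational and written in binary.

For a scalar control on $[0,T]$, put $y=\int_0^Tu(s)\,ds$ and $\zeta=\int_0^T(T-s)u(s)\,ds$. The attainable pairs are exactly those with

$$|\zeta-Ty/2|\le (T^2-y^2)/4 . \tag{2}$$

Indeed, for given $y$ the extreme values of $\zeta$ come from the two bang-bang controls that switch at $(T\pm y)/2$, and convex combinations give the rest. Thus the states reachable at time $T$ are $(q+Tv+B\zeta,\ v+By)$, with (2) imposed on each component.

Let $\Delta(T)$ be the least $p$-norm of these states. We call $T$ an *arrival time* if $\Delta(T)\le\rho$. The Value Function $V(x)$ is the least arrival time. By (2), $\Delta$ is continuous in $(T,x)$, so the minimum is attained and $V$ is lower semicontinuous.

For the point target, the coordinates $(\tilde q,\tilde v)=(B^{-1}q,B^{-1}v)$ decouple the plant. Since an axis can wait at the origin, the minimum time is

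$$V_0(x)=\max_j\Big(\sigma_j\tilde v_j+2\sqrt{\sigma_j\tilde q_j+\tilde v_j^2/2}\Big), \tag{3}$$

where $\sigma_j=1$ if $\tilde q_j+\tilde v_j|\tilde v_j|/2\ge0$ and $\sigma_j=-1$ otherwise [2, 4].

### 2.1 Main Results

Define $J=J_p(\rho)$ by $J_\infty(\rho)=2\rho$, by $J_2(\rho)=0$ for $\rho\le1$, and by

$$J_2(\rho)=\sqrt{\rho^2-1}+\min_{|v|\le\rho}\Big(v+\sqrt{2\rho^2+2+2v^2-4\sqrt{\rho^2-v^2}}\Big)\qquad(\rho>1). \tag{4}$$

Lemma 3.1 shows that (4) is positive. For the circle with $l=2$, $\alpha=1$ treated in [1], $J_2(2)\approx2.89$.

**Theorem 2.1.** *Fix $p\in\{2,\infty\}$ and rationals $\rho,\varepsilon>0$.*

*(a) A polynomial-time algorithm computes, for each instance, a time $T\le V(x)+J+\varepsilon$ and a piecewise constant control with $x(T)\in K$. If $p=2$ and $\rho\le1$, then $\varepsilon$ may be part of the input, and the running time is also polynomial in $\log(1/\varepsilon)$.*

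*(b) If $J>2\varepsilon$, it is NP-hard to distinguish instances with $V(x)\le\varepsilon$ from instances with $V(x)\ge J-\varepsilon$. This holds even for lower triangular $B$ with $\alpha=1$.*

Suppose $J>0$ and P $\ne$ NP. Since $\varepsilon$ is arbitrary, no polynomial-time algorithm computes an upper bound on $V$ whose excess is at most a constant smaller than $J$. Nor can it approximate $V$ within any constant factor.

The next result needs no complexity assumption. The *jump* of a function at a point means its oscillation there, the limit of $\sup-\inf$ over shrinking neighborhoods.

**Theorem 2.2.** *Fix $p\in\{2,\infty\}$ and a rational $\rho>0$.*

*(a) For all $N$ and $B$ with $\alpha\ge1$, every jump of $V$ is at most $J$. The value $J$ is attained when $N=1$, $B=1$.*

*(b) Fix $0<\varepsilon<J/2$. For each $n$ there are a plant with $\alpha=1$ and $N=O(n)$, and a line segment of states, such that the restriction of $V$ to the segment has at least $2^n-1$ jumps of size at least $J-2\varepsilon$.*

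### 2.2 Synthesis in Polynomial Time

The upper bounds rest on the following proposition, proved in Sections 3.1 and 4.1.

**Proposition 2.1.** *For each $\varepsilon>0$ there is a rational $\delta\in(0,\min\{\varepsilon,1\}]$, depending only on $p,\rho,\varepsilon$, such that every state in $K$ can be steered to $(1-\delta)K$ in time at most $J+\varepsilon$.*

*Proof of the bound in Theorem 2.2(a).* Steer $x$ optimally to $K$ and then to $(1-\delta)K$. The same control takes all nearby states to $K$. Hence $\limsup_{x'\to x}V(x')\le V(x)+J+\varepsilon$ for every $\varepsilon>0$. Lower semicontinuity gives the bound. ∎

*Proof of the first statement of Theorem 2.1(a).* Let $H=4\rho+2$. The cubic path that takes a state of $K$ to the origin in time $H$ has acceleration of $p$-norm at most $6\rho/H^2+4\rho/H\le1$. Hence $V_0-H\le V\le V_0$. Using (3), compute a rational $T_1\in[V_0,V_0+1]$.

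For rational $T>0$, computing $\Delta(T)$ means minimizing a convex function over the explicit convex body (2), which has the origin in its interior. The ellipsoid method [15, Sect. 4.3], followed by a slight contraction toward the origin, gives a feasible rational point with value at most $\Delta(T)+\delta'$. Its running time is polynomial in the length of the data and in $\log(1/\delta')$. The derivation of (2) turns this point into a piecewise constant control. We say that $T$ is *accepted* if this control ends in $K$. The time $T=0$ is tested directly.

Take $\delta'=\rho\delta/2$. Test a grid of mesh at most $\delta/2$ on $[\max\{0,T_1-H-1\},\,T_1]$, endpoints included, and return the first accepted time. The number of tests is constant, and $T_1$ is accepted because $\Delta(T_1)=0$.

By Proposition 2.1, the set $(1-\delta)K$ can be reached at some time $T_2\in[V,V+J+\varepsilon]$. Coasting with $u=0$ shows that $\Delta\le(1-\delta/2)\rho$ on $[T_2,T_2+\delta/2]$. Either $T_1\le T_2+\delta/2$, or this interval contains a grid point, which is accepted. The output is therefore at most $V+J+2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

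### 2.3 Encoding a Formula

Let $\varphi$ be a 3-CNF formula with $n\ge1$ variables and $m\ge0$ clauses, and let $0\le\theta_-\le\theta_+\le1/4$. For $z=(\xi,\omega)\in\mathbb R^{2n}$ define

$$X=\sum_{k=1}^n5^{-k}\xi_k,\qquad r_k=4\sum_{j>k}5^{k-j}\xi_j,\qquad Y=\sum_{k=1}^n25^{-k}\big(\xi_k+\omega_k/2\big).$$

Expanding the square gives

$$Y-X^2=\sum_k25^{-k}\Big(\xi_k(1-\xi_k)+\tfrac12(\omega_k-\xi_kr_k)\Big). \tag{5}$$

Write the following affine inequalities as $\ell_i(z)\le0$, $i=1,\dots,M$, by moving all terms to one side:

- the trivial inequality, with $\ell_1\equiv0$;
- $0\le\xi_k\le1$, $\ 0\le\omega_k\le1$ and $\xi_k+r_k-1\le\omega_k$, for each $k$;
- for each clause, the sum of its literals $\xi_k$ or $1-\xi_k$ is at least $1$;
- $\theta_-\le X\le\theta_+$.

Here $M=O(n+m)$, and $\theta_\pm$ enter only the constant terms. For an assignment $b\in\{0,1\}^n$, let $X(b)=\sum5^{-k}b_k$. Put $\gamma=25^{-n}/100$.

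**Lemma 2.1.** *(a) If $b$ satisfies $\varphi$ and $X(b)\in[\theta_-,\theta_+]$, then some $z\in[0,1]^{2n}$ has $Y=X^2$ and $-2\le\ell_i(z)\le0$ for all $i$.*

*(b) If $Y-X^2\le\gamma$ and $\ell_i(z)\le\gamma$ for all $i$, then some satisfying assignment $b$ has $X(b)$ within $5^{-n}/4$ of $[\theta_-,\theta_+]$.*

*Proof.* (a) Take $\xi=b$ and $\omega_k=b_kr_k$, and note that $r_k\in[0,1]$.

(b) Let $\xi'$ be the projection of $\xi$ onto $[0,1]^n$, with corresponding $r'_k$ and $X'$. Then $|\xi_k-\xi_k'|\le\gamma$, $|r_k-r_k'|\le\gamma$ and $|X-X'|\le\gamma/4$. Also $\omega_k\ge(\xi_k'+r_k'-1)_+-3\gamma$. For $s,r\in[0,1]$,

$$sr-(s+r-1)_+=\min\{sr,(1-s)(1-r)\}\le s(1-s).$$

Apply (5) at $\xi'$ with $\omega'_k=(\xi_k'+r_k'-1)_+$. Passing back to $z$ lowers $Y$ by at most $5\gamma/48$ and raises $X^2$ by at most $\gamma/4$. Therefore

$$\gamma\ge Y-X^2\ge\tfrac12\sum_k25^{-k}\xi_k'(1-\xi_k')-\gamma .$$

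Round $\xi'$ to $b$. Then $|\xi_k'-b_k|\le2\xi_k'(1-\xi_k')\le8\gamma\,25^k$, so $|\xi_k-b_k|<1/10$. Every clause has a literal of value at least $(1-\gamma)/3$ at $\xi$, and this literal is true under $b$. Finally,

$$|X-X(b)|\le\gamma/4+8\gamma\sum_{k\le n}5^k\le\gamma/4+5^{-n}/10,$$

and $X$ is within $\gamma$ of $[\theta_-,\theta_+]$. ∎

The next proposition is proved in Sections 3.2 and 4.2.

**Proposition 2.2.** *Fix $p$ and rationals $\rho,\varepsilon>0$ with $J>2\varepsilon$. From $\varphi$ one can compute in polynomial time a lower triangular rational $B$, with $\alpha=1$ and $N=O(n+m)$, and a rational affine map $(\theta_-,\theta_+)\mapsto x$. For all real $0\le\theta_-\le\theta_+\le1/4$, these have the following properties.*

*(i) If a satisfying assignment $b$ has $X(b)\in[\theta_-,\theta_+]$, then $V(x)\le\varepsilon$.*

*(ii) If $V(x)<J-\varepsilon$, then $V(x)\le\varepsilon$, and some satisfying assignment $b$ has $X(b)$ within $5^{-n}/4$ of $[\theta_-,\theta_+]$.*

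*Proof of Theorems 2.1(b) and 2.2(b).* With $\theta_-=0$ and $\theta_+=1/4$, Proposition 2.2 is a reduction from 3-SAT. This proves Theorem 2.1(b).

For Theorem 2.2(b) we may assume that $\varepsilon$ is rational. Take the formula with no clauses and let $\theta_-=\theta_+=\theta$ range over $[0,1/4]$. On the resulting segment, $V$ takes no value in $(\varepsilon,J-\varepsilon)$. The $2^n$ numbers $X(b)$ are distinct multiples of $5^{-n}$. At each of them $V\le\varepsilon$, and at the midpoint of two consecutive ones $V\ge J-\varepsilon$. The closed interval from each $X(b)$, other than the last, to the next midpoint therefore contains a jump of size at least $J-2\varepsilon$. These $2^n-1$ intervals are disjoint. ∎

## 3 Circular Target Set

Let $p=2$. The NUP consists of the points of the sphere $|x|=l$ at which

$$\min_u\langle x,\dot x\rangle=\langle q,v\rangle-\|B^{\mathsf T}v\|_1>0 .$$

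Since $\alpha=\min_{|e|=1}\|B^{\mathsf T}e\|_1$, the NUP is empty exactly when $l\le\alpha$. This is the threshold found in [1] for one axis.

### 3.1 Return from the Non-Usable Part

Let $N=1$, $B=1$ and $\rho>1$. Take $(q_*,v_*)$ on the circle with $q_*\ge1$ and $v_*>0$. Such a point lies in the NUP, except that $q_*=1$ gives the touch-and-go point. For $|v|\le\rho$ put

$$g(v)=\tfrac12v^2+\sqrt{\rho^2-v^2},\qquad E=g(v_*),\qquad D(v)=E+\tfrac12v^2-\sqrt{\rho^2-v^2}.$$

The function $g$ is strictly increasing on $[0,\sqrt{\rho^2-1}]$, so $D\ge E-g(0)>0$. Define

$$W=\min_{|v|\le\rho}\big(v+2\sqrt{D(v)}\big),\qquad R=v_*+W .$$

**Lemma 3.1.** *(a) Suppose the trajectory from $x$ with $u\equiv-1$ passes through $(q_*,v_*)$ at time $\bar T\ge0$. Then $x$ has no arrival time in $(\bar T,\bar T+R)$.*

*(b) From $(q_*,v_*)$ the open disc can be reached at times arbitrarily close to $R$.*

*(c) $R$ is continuous in $v_*$, and $0<R\le J_2(\rho)$, with equality on the right when $q_*=1$.*

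*Proof.* In (a), $x=(q_0,v_0)$ satisfies $v_0=v_*+\bar T$ and $q_0+v_0^2/2=E$. Put $w=T-v_0$. By (2), every state $(q,v)$ reachable at time $T$ satisfies

$$v\ge-w,\qquad q\ge E+\tfrac12v^2-\tfrac14(w-v)^2. \tag{6}$$

Equality in the second inequality is attainable whenever $|v-v_0|\le T$.

(a) Suppose that $-v_*<w<W$ and that $(q,v)$ lies in the closed disc. Then (6) gives $(w-v)^2\ge4D(v)$. If $w\ge v$, this implies $w\ge W$, a contradiction. So $w<v$, and with $v\ge-w$ we obtain $v>0$ and $v-w\le2v$.

If $v<v_*$, then $D(v)\le v^2$. This means $E\le g(v)$, contrary to the monotonicity of $g$.

If $v\ge v_*$, then $4D(v)<(v+v_*)^2\le2v^2+2v_*^2$. This contradicts

$$4D(v)=2v^2+2v_*^2+4\big(q_*-\sqrt{\rho^2-v^2}\big)\ge2v^2+2v_*^2 .$$

(b) With $q=\sqrt{\rho^2-v^2}$, the derivative of $v+2\sqrt{D(v)}$ is $1+v(1+1/q)/\sqrt{D(v)}$. It is positive on $[0,\rho)$ and tends to $-\infty$ as $v\downarrow-\rho$. A minimizer therefore lies in $(-\rho,0)$ and satisfies $\sqrt{D(v)}=-v(1+1/q)>-v$. Hence $W>-v>0$ and $|v-v_*|\le R$.

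By the equality case of (6), with $\bar T=0$ and $w=W$, the point $(q,v)$ of the circle is reachable at time $R$. Since $q>0>v$, coasting then enters the open disc.

(c) Both $v_*$ and $E$ are largest when $q_*=1$, where $v_*=\sqrt{\rho^2-1}$ and $E=(\rho^2+1)/2$. The number $W$ is continuous and increasing in $E$. Substitution gives (4). ∎

Start at the touch-and-go point, where $V=0$, and apply $u=-1$ for a short time $s$. By Lemma 3.1(a), the resulting state has $V\ge J-s$. Thus the jump $J$ is attained, as asserted in Theorem 2.2(a).

*Proof of Proposition 2.1 for $p=2$.* It suffices to use accelerations with $|a|\le1$ lying in the span of $q$ and $v$. We may thus work in dimension one or two. By compactness of $K$ and continuous dependence on the initial state, it is enough to steer each point of the sphere to the open ball in time at most $J+\varepsilon$.

If $v=0$, make a short rest-to-rest move toward the origin. Otherwise accelerate only along $v$. The transverse position stays fixed and the transverse velocity stays zero. The longitudinal position and velocity lie on a circle of radius $\rho'\in(0,\rho]$. Multiply them by $\rho/\rho'$ to obtain a point $(q_*,v_*)$ of the circle of radius $\rho$, with $v_*>0$.

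If $q_*<1$, as is always the case for $\rho\le1$, then $u=-1$ enters the open disc immediately. If $q_*\ge1$, use Lemma 3.1(b) and (c). Multiplying the control by $\rho'/\rho\le1$ completes the proof. ∎

In particular, $V$ is continuous when $l\le\alpha$. The discontinuities described in [1] are present for $l=2$, $\alpha=1$, but not in the case $l=\alpha=1$ of Fig. 4 there.

*Proof of the second statement of Theorem 2.1(a).* Let $\rho\le1$ and $\varepsilon\le1$, and divide the state by $\rho$. In the unit ball use the feedback $a=-q-|v|v/2$. It is admissible because $|q|\le1-|v|^2/2$, and it gives $\frac d{dt}|x|^2=-|v|^3$.

Suppose $|v|\ge\varepsilon/8$ somewhere on $[0,\varepsilon]$. Then $|v|\ge\varepsilon/16$ on a subinterval of length $\varepsilon/16$, so $|x|^2$ falls by at least $(\varepsilon/16)^4$. Otherwise, integrating $\dot v=a$ gives $|q(\varepsilon)|\le\frac14+\frac18+\frac1{128}$, and so $|x(\varepsilon)|^2<1/2$. In both cases $|x|^2\le1-(\varepsilon/16)^4$ from time $\varepsilon$ onward.

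With $\delta'=\frac\rho2(\varepsilon/16)^4$, the test of Section 2.2 therefore accepts every $T\ge V+\varepsilon$. Bisect $[0,T_1]$, keeping the right endpoint accepted and the left endpoint rejected or zero. When the length is at most $\varepsilon$, the right endpoint is at most $V+2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

### 3.2 The Hard Plant

We prove Proposition 2.2 for $p=2$ and $\rho>1$. The plant has three blocks. The first is about to leave the target through the NUP. The second performs a rest-to-rest move, which supplies the concave square. The third carries the inequalities $\ell_i\le0$. We first analyze the static problem to which they reduce.

Let $\eta=\gamma/C_0$, where $C_0$ is a sufficiently large absolute integer, and let $\vartheta=\eta^2\gamma/2=C_0\eta^3/2$. For $y=(z,y_0,y_1,\dots,y_M)$, define the affine map $Cy+d$ by the components

$$\begin{aligned}
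&\eta^4z_j &&(j=1,\dots,2n),\\
&1-\eta X+\tfrac12\eta^2Y+\eta^4y_0,\\
&5\eta^{-3}\big(y_i-1-\eta X-\eta\ell_i(z)\big) &&(i=1,\dots,M).
\end{aligned} \tag{7}$$

The matrix $C$ is square, lower triangular, invertible and independent of $\theta_\pm$. The vector $d$ is affine in $\theta_\pm$. Put

$$G(t)=14t+(4-t^2)^2,\qquad \Phi(t,y)=G(t)+|Cy+d|^2-24-\vartheta ,$$

on the domain $0\le t\le2$, $\|y\|_\infty\le t$.

**Lemma 3.2.** *(a) Under the hypothesis of Lemma 2.1(a), $\Phi\le-\eta^3$ at some point of the domain.*

*(b) If $\Phi(t,y)\le\eta^3$ at a point of the domain, then $z$ satisfies the hypotheses of Lemma 2.1(b).*

*Proof.* In this proof the constants in $O(\cdot)$ are absolute and do not depend on $C_0$. On the domain, $|X|\le1/2$, $|Y|\le1/8$ and $1\le G'\le14$. We have

$$G(1+\eta X)=23+2\eta X-2\eta^2X^2+O(\eta^3).$$

Since $n\eta\le1$, the squares of the first $2n+1$ components in (7) sum to $1-2\eta X+\eta^2(X^2+Y)+O(\eta^3)$. Let $P$ be the sum of the squares of the last $M$ components. Then

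$$\Phi=G(t)-G(1+\eta X)+\eta^2(Y-X^2)+P-\vartheta+O(\eta^3). \tag{8}$$

(a) Take $z$ from Lemma 2.1(a), and set $t=1+\eta X$, $y_0=0$ and $y_i=t+\eta\ell_i(z)$. This point lies in the domain. By (8), $\Phi=-\vartheta+O(\eta^3)\le-\eta^3$.

(b) Since $G\ge0$, we have $P\le25$. Hence $t\ge y_i\ge1+\eta X+\eta\ell_i(z)-\eta^3$ for $1\le i\le M$. Define $\sigma$ by $t=1+\eta X+\eta\sigma-\eta^3$. Then $\sigma\ge\ell_i(z)$ for all $i$, and in particular $\sigma\ge\ell_1=0$.

The bounds on $G'$ give $G(t)-G(1+\eta X)\ge\eta\sigma-14\eta^3$. By (8),

$$\eta\sigma+\eta^2(Y-X^2)\le\vartheta+O(\eta^3)\le\eta^2\gamma .$$

Thus $Y-X^2\le\gamma$. As $Y-X^2\ge-1$, we also obtain $\sigma\le2\eta\le\gamma$. ∎

Rational points are dense on the circle of rational radius $\rho$. By Lemma 3.1(c), we can fix one with $q_*>1$, $v_*>0$ and $R\ge J-\varepsilon$. It depends only on $\rho$ and $\varepsilon$. For a small rational $h>0$, set

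$$\kappa=2v_*(q_*-1),\qquad \tau=\frac{14h^2}{\kappa},\qquad \bar T=\frac{24+\vartheta}{14}\,\tau<2\tau,$$

$$B=\operatorname{diag}\Big(1,\ \frac{4h}{\tau^2},\ \frac h\tau\,C\Big).$$

The initial positions and velocities of the three blocks are

$$\big(q_*-v_*\bar T-\tfrac12\bar T^2,\ v_*+\bar T\big),\qquad(4h,\ 0),\qquad(0,\ hd).$$

The blocks are controlled independently, so $\Delta(T)^2$ is the sum of their least squared norms. We evaluate these at $T=\tau t$, $0\le t\le2$. Constants in $O(\cdot)$ may now depend on $\rho$ and $\varepsilon$.

*First block.* The control $u\equiv-1$ minimizes both position and velocity, and both remain positive when $h$ is small. Its trajectory passes through $(q_*,v_*)$ at time $\bar T$. The least squared norm is

$$\rho^2+\kappa(T-\bar T)+O(\tau^2)=\rho^2+h^2(14t-24-\vartheta)+O(\tau^2).$$

*Second block.* A rest-to-rest move reaches $(h(4-t^2),0)$. Conversely, (2) shows that every reachable state satisfies $q\ge h(4-t^2)+Tv/2$. Hence

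$$h(4-t^2)\le q+\tau|v|\le\sqrt{1+\tau^2}\,\sqrt{q^2+v^2}.$$

The least squared norm is $h^2(4-t^2)^2+O(h^2\tau^2)$.

*Third block.* The terminal velocity is $h(Cy+d)$, where $y=\tau^{-1}\int_0^Tu$ ranges over $\|y\|_\infty\le t$. Let $\Lambda\ge1$ bound $|Cy+d|$ for $\|y\|_\infty\le2$ and all allowed $\theta_\pm$. The terminal position has norm at most $2\tau h\Lambda$. The least squared norm is $h^2\min_y|Cy+d|^2+O(h^2\tau^2\Lambda^2)$.

Adding the three expressions gives

$$\Delta(\tau t)^2=\rho^2+h^2\Big(\min_{\|y\|_\infty\le t}\Phi(t,y)+O(h^2\Lambda^2)\Big). \tag{9}$$

Choose $h$ so that the error term in parentheses has absolute value at most $\eta^3/2$, and so that

$$2\tau\le\varepsilon,\qquad 4h/\tau^2\ge1,\qquad(\tau/h)\,\|C^{-1}\|_{2\to\infty}\le1 .$$

The last two inequalities give $\alpha=1$. The entries of $C$ and $C^{-1}$ have polynomial bit length, as do $\eta$ and a suitable $\Lambda$. Since $\tau/h=14h/\kappa$, we can take $h=2^{-s}$ with $s$ polynomial in $n+m$.

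Property (i) follows from Lemma 3.2(a) and (9). For (ii), suppose $V<J-\varepsilon$. By Lemma 3.1(a), the first block alone excludes all arrival times in $(\bar T,\bar T+J-\varepsilon)$. Therefore $V\le\bar T<2\tau\le\varepsilon$. Now (9) gives $\min_y\Phi(V/\tau,y)\le\eta^3/2$, and Lemmas 3.2(b) and 2.1(b) supply the assignment. ∎

## 4 Square Target Set

Let $p=\infty$, so that $J=2\rho$. The cube has a NUP for every positive tolerance: on the face $q_1=\rho$, no control can prevent an exit when $v_1>0$.

### 4.1 Return from the Non-Usable Part

*Proof of Proposition 2.1 for $p=\infty$.* Let $T=2\rho+\varepsilon$ and $(q,v)\in K$. The constant acceleration $-2v/T$ has $\infty$-norm at most $2\rho/T<1$ and leads to $(q,-v)\in K$ at time $T$. An authority of $\varepsilon/T$ remains unused on each axis. By (2), it suffices to add the displacement $-\delta(q,-v)$, for some $\delta>0$ depending only on $\rho$ and $\varepsilon$. ∎

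For $N=1$ and $B=1$, the corner $(\rho,\rho)$ has $V=0$. Every trajectory from it has $q(T)\ge\rho+\rho T-T^2/2>\rho$ for $0<T<2\rho$. The state reached from the corner after a short time $s$ therefore has $V\ge2\rho-s$. This completes the proof of Theorem 2.2(a).

### 4.2 The Hard Plant

We prove Proposition 2.2 for $p=\infty$. Here the faces of the cube impose the inequalities directly. Let $0<\tau\le\min\{\varepsilon,1/4\}$ be rational, and recall that $\varepsilon<\rho$. We take $B=\operatorname{diag}(1,(\rho/\tau)C)$, with a new matrix $C$ defined below.

The first axis starts at $(\rho-\rho\tau+\tau^2/2,\ \rho)$. With $u\equiv-1$ it stays in the square throughout $[0,\tau]$. Under every control it has $q>\rho$ throughout $(\tau,2\rho-\tau)$. Among times below $J-\varepsilon$, this axis thus imposes exactly the deadline $T\le\tau$.

On the remaining axes use the scaled variables

$$t=T/\tau,\qquad Q=q/(\rho\tau),\qquad \nu=v/\rho .$$

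The dynamics become $dQ/dt=\nu$ and $d\nu/dt=Cu$. The target becomes $|\nu_i|\le1$, $|Q_i|\le1/\tau$.

Write the integrals of the controls over $[0,t]$ as

$$y=(z/2,\ y_0,\ y_*,\ s_1,\dots,s_{M+2}),\qquad\|y\|_\infty\le t\le1 .$$

Let $\eta=\gamma/10$, and define $L_i=\ell_i(z)$ for $i\le M$, together with

$$L_{M+1}=1-\eta(1-X)-y_0,\qquad L_{M+2}=\tfrac12\eta^2(1-2X+Y)-y_* .$$

All of these satisfy $|L_i|\le10$ when $\|y\|_\infty\le1$. Choose $C$ and the initial velocity $d$ so that the terminal velocity $\nu=Cy+d$ has the components

$$z_j/2\quad(j\le2n),\qquad y_0,\qquad \tfrac12+y_*,\qquad 1+\tfrac1{10}\big(L_i+\eta^3s_i\big)\quad(i\le M+2). \tag{10}$$

Again $C$ is lower triangular, invertible and independent of $\theta_\pm$, and $d$ is affine in $\theta_\pm$. Choose $\tau$, of polynomial bit length, so that also $(\tau/\rho)\|C^{-1}\|_{\infty\to\infty}\le1$. Then $\alpha=1$.

The axis with velocity $\frac12+y_*$ starts at $Q_*=1/\tau-1/4$, and the others start at $Q_i=0$. All scaled velocities are at most $3$ in absolute value for $t\le1$. Hence the only position constraint that can fail is $Q_*\le1/\tau$. By (2), for a given $y_*$ it can be met if and only if

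$$y_*(2t+y_*)\le(1-t)^2. \tag{11}$$

*Property (i).* Take $z$ from Lemma 2.1(a), and set

$$t=y_0=1-\eta(1-X),\qquad y_*=\tfrac12(1-t)^2,\qquad s_i=0 .$$

Then $\frac12\le t\le1$ and $\|y\|_\infty\le t$. Since $Y=X^2$, all $L_i\le0$, so every component of (10) lies in $[0,1]$. Inequality (11) holds because $2t+y_*\le2$. Therefore $V\le\tau\le\varepsilon$.

*Property (ii).* If $V<J-\varepsilon$, the first axis gives $t=V/\tau\le1$, and so $V\le\varepsilon$. The velocity constraints give $L_i\le\eta^3$ for every $i$. In particular $\ell_i(z)\le\gamma$. Since $|X|\le1/2$,

$$0\le1-t\le1-y_0\le\eta(1-X)+\eta^3\le2\eta .$$

By (11), $2y_*\le(1-t)^2/t$. Combining this with $L_{M+2}\le\eta^3$ yields

$$1-2X+Y\le\frac{(1-X+\eta^2)^2}{1-2\eta}+2\eta\le(1-X)^2+9\eta .$$

Thus $Y-X^2\le\gamma$, and Lemma 2.1(b) supplies the assignment. ∎

## 5 Conclusion

For the fully actuated double integrator with a ball or cube target, the best additive guarantee available in polynomial time is $J_p(\rho)$, unless P = NP. This number is the largest jump of the one-axis Value Function. The Usable Part, whose importance is stressed in [1], thus also marks the limit of efficient synthesis. When the ball has no Non-Usable Part, the minimum time is continuous and can be computed to high precision. When a Non-Usable Part is permitted, as it always is for the cube, deciding whether a brief early arrival is possible is NP-hard, and missing that arrival can cost nearly the whole jump.

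Two restrictions should be kept in view. First, the number of axes is part of the input, and the matrices constructed here have polynomial bit length but exponentially large entries. Second, the tolerance must be met exactly. If a terminal norm of $(1+2\delta)\rho$ is acceptable, the scan of Section 2.2, with mesh $\delta$ and accuracy $\delta'=\rho\delta$, finishes by time $V+\delta$ at a cost polynomial in the input length and $1/\delta$. Whether the threshold $J_p(\rho)$ persists for well-conditioned $B$ is left open.

## Data Availability

No data were used in this work.

## References

1. Pachter, M., Weintraub, I.E.: The synthesis of optimal control laws using Isaacs' method for the solution of differential games. arXiv:2112.10849 (2021)
2. Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of Optimal Processes. Interscience, New York (1962)
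3. Isaacs, R.: Differential Games. Wiley, New York (1965)
4. Romano, M., Curti, F.: Analytic solution of the time-optimal control of a double integrator from an arbitrary state to the state-space origin. arXiv:1909.03192 (2019)
5. LaValle, A.J., Sakcak, B., LaValle, S.M.: Bang-bang boosting of RRTs. arXiv:2210.01744 (2022)
6. Leomanni, M., Costante, G., Ferrante, F.: Time-optimal control of a multidimensional integrator chain with applications. IEEE Control Syst. Lett. 6 (2022)
7. Buzikov, M.E., Mayer, A.M.: Numerical methods for solving minimum-time problem for linear systems. arXiv:2410.20963 (2024)
8. Baier, R., Le, T.T.T.: Construction of the minimum time function for linear systems via higher-order set-valued methods. arXiv:1805.02507 (2018)
9. Quan, C., Wang, G., Wang, L., Yan, Q.: Exact truncation and radial rigidity in time-optimal control. arXiv:2609.22802 (2026)
10. Blondel, V.D., Tsitsiklis, J.N.: A survey of computational complexity results in systems and control. Automatica 36, 1249–1274 (2000)
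11. Bell, P.C., Delvenne, J.-C., Jungers, R.M., Blondel, V.D.: The continuous Skolem–Pisot problem. Theoret. Comput. Sci. 411, 3625–3634 (2010)
12. Dantam, M., Pouly, A.: On the decidability of reachability in continuous time linear time-invariant systems. In: Hybrid Systems: Computation and Control. ACM (2021)
13. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Global Optim. 9, 113–119 (1996)
14. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. 1, 15–22 (1991)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
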